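# Square-Root Sampling Requirements for Sparse Autoregressive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many values of an autoregressive process of order $p$, with $s$ nonzero parameters, must be observed in order to estimate the parameters to $\ell_2$ accuracy $\varepsilon$. Every observed value is counted, and the sampling times may be chosen. Existing guarantees, including those called sub-linear, read more than $p$ values. For processes of bounded spectral spread, sampling times fixed in advance, and small $\varepsilon$, we show that the minimax requirement is of order
$$
\frac{\sqrt{p\,s\log(ep/s)}}{\varepsilon}+\frac{s\log(ep/s)}{\varepsilon^2}.
$$
It is attained in polynomial time on an explicit schedule, and choosing the times adaptively saves at most a factor $\sqrt{\log(ep/s)}$. Near instability, fixed and adaptive sampling separate. When the spread is polynomial in $p$, every fixed schedule needs $p^{\alpha}$ samples, where $\alpha\to1$ as $s$ grows. In contrast, for fixed $s$ and $\varepsilon$, an adaptive schedule needs only $p^{1/2+o(1)}$ samples for every spread up to $\exp(p^{o(1)})$. The exponent $1/2$ is optimal.

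## I. Introduction

Autoregressive (AR) models of long order describe data whose dynamics act at a few widely separated delays, such as multipath channels and traffic records. The order $p$ is then large, while the number $s$ of active lags is small. Compressed sensing suggests that such a model should be identifiable from far fewer than $p$ observations.

Kazemipour, Miran, Pal, Babadi and Wu [1] pursued this question, following non-asymptotic work on the overdetermined regime [2], [3]. Under bounded spectral spread, they showed that the LASSO succeeds with $n$ of order $s\sqrt{p\log p}$ regression equations. For Gaussian innovations, order $s\log p$ equations suffice [4]. Heavier tails and best-subset estimators are treated in [5], [6]. However, $n$ equations involve $n+p$ consecutive values of the process, so these results all use more than $p$ samples. This is unavoidable for a consecutive record: the Gaussian processes $x_t=\pm\frac12x_{t-p}+w_t$ have the same law on any $p$ consecutive times.

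To use fewer than $p$ samples, one must therefore leave gaps. Sparse rulers and nested arrays [7], [8] reach all lags up to $p$ with about $\sqrt p$ points, and AR estimators based on compressed measurements were proposed in [9]. The closest non-asymptotic theory is that of Eldar, Li, Musco and Musco [10]. They estimate a $p\times p$ Toeplitz covariance in operator norm from selected entries of independent vectors. Their total number of entries falls below $p$ for nearly low-rank matrices, but AR covariances of bounded spread are far from low rank. Vector autoregressions of order one with compressed or missing observations are studied in [11]–[13], and [12] leaves higher orders open. The limits of adaptive sensing have been studied for sparse means [14] and for detecting correlations from independent vectors [15]. To our knowledge, the total number of samples needed for a sparse AR model has not been determined, and no general guarantee below $p$ was available.

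This paper makes three contributions.

First, we determine this number up to constants for bounded spectral spread and schedules fixed in advance. The upper bound allows sub-Gaussian innovations and compressible parameters. At fixed accuracy it is $o(p)$ whenever $s=o(p)$. Apart from the square root of a logarithm, the lower bound also holds when each sampling time depends on all earlier observations.

Second, we show that bounded spread, the central hypothesis of [1], cannot be dropped for fixed schedules. Five nonzero parameters already force $p^{3/4-o(1)}$ samples, and the exponent tends to one as $s$ grows.

Third, we show that adaptive sampling removes this obstruction. For fixed $s$ and $\varepsilon$ and every $\gamma>0$, we give a schedule that reads $p^{1/2+\gamma}$ samples, up to a factor polylogarithmic in the spread. It applies to every stable sparse process. It uses the models not yet refuted to build a filter with few taps that cancels the spectral peaks on which those models agree.

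Section II formulates the problem. Section III describes the estimators and states the results, and Section IV concludes. The proofs are in the appendices.

## II. Notations and Problem Formulation

Integrals without limits are taken over the unit circle $|z|=1$ with normalized Lebesgue measure, and $|E|$ denotes the measure of a subset $E$ of the circle. For a trigonometric polynomial $f=\sum_l f_lz^l$, we write $\|f\|_1=\sum_l|f_l|$. The norms $\|f\|_2$ and $\|f\|_\infty$ are the $L^2$ and supremum norms on the circle. For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. For a matrix, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms. Positive constants $c,C$ may change from line to line. Throughout,
$$
1\le s\le p,\qquad \ell:=\log(ep/s),\qquad 0<\varepsilon\le1,\qquad \rho\ge3 .
$$

Consider the stationary process
$$
x_t=\theta_1x_{t-1}+\dots+\theta_px_{t-p}+w_t,\qquad t\in\mathbb Z .
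$$
The innovations $w_t$ are i.i.d., centered and sub-Gaussian. Their variance is known and normalized to one. We identify $\boldsymbol\theta$ with the polynomial $a(z)=1-\sum_j\theta_jz^j$. We assume *stability*, meaning that $a$ has no zero in $|z|\le1$.

The spectral density is $S=|a|^{-2}$, the autocovariances are $r_d=\int Sz^d$, and the *spectral spread* is $\sup S/\inf S$. Stability gives $\int\log|a|=0$. Hence a spread of at most $\rho$ implies
$$
\rho^{-1}\le S\le\rho,\qquad \|\boldsymbol\theta\|_2^2\le\rho. \tag{1}
$$
Let $\Theta(p,s,\rho)$ be the set of stable $s$-sparse parameters with spread at most $\rho$. As in [1], $\boldsymbol\theta_s$ is a best $s$-term approximation of $\boldsymbol\theta$, and $\varsigma_s(\boldsymbol\theta)=\|\boldsymbol\theta-\boldsymbol\theta_s\|_2$.

An *adaptive schedule* of size $N$ reads one realization at distinct times $t_1,\dots,t_N\in\mathbb Z$. Each time may depend on an independent random seed and on the values already read. The times need not increase. The schedule is *fixed* if the times depend only on the seed.

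For Gaussian innovations, let $N_{\sf fix}(p,s,\rho,\varepsilon)$ and $N_{\sf ad}(p,s,\rho,\varepsilon)$ be the least size of a fixed, respectively adaptive, schedule that admits an estimator with
$$
\sup_{\boldsymbol\theta\in\Theta(p,s,\rho)}\big(\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\big)^{1/2}\le\varepsilon. \tag{2}
$$
The schedule and the estimator may depend on $p,s,\rho,\varepsilon$. We address two questions:

- How far below $p$ are $N_{\sf fix}$ and $N_{\sf ad}$?
- How do they change as the process approaches instability?

## III. Theoretical Results

### A. Estimation on a fixed schedule

We use the two-level nested array of [7] with a lengthened dense part. Similar redundant rulers appear in [10]. For integers $L,m\ge1$, put $v=\lceil\sqrt{L/m}\rceil$ and
$$
T(L,m)=\{0,\dots,mv-1\}\cup\big(v\mathbb Z\cap[0,L+mv-1]\big).
$$
This set has at most $2\sqrt{Lm}+2m+1$ points. For $0\le d\le L$, the set $U_d=\{0\le u<mv: v\mid u+d\}$ has exactly $m$ elements, and $u,u+d\in T(L,m)$ for each $u\in U_d$. We obtain the unbiased estimates
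$$
\widehat r_d=\widehat r_{-d}=\frac1m\sum_{u\in U_d}x_ux_{u+d}. \tag{3}
$$

The estimator in Table I applies iterative hard thresholding [16] to the Yule–Walker equations, with an enlarged sparsity level as in [17]. Each iteration uses a fresh ruler, in the manner of the golfing scheme [18]. As a result, we need no restricted eigenvalue property of the estimated covariance matrix.

**Table I. Hard thresholding on nested rulers**

> Set $\nu=1/(4\rho^2)$, $s'=\min\{p,\,s+\lceil s/\nu^2\rceil\}$ and $\boldsymbol\theta^{(0)}=0$. Let $I$ be the least integer with $(1-\nu)^I\le c_0\varepsilon$.
>
> For $i=1,\dots,I$:
> 1. Wait $G=\lceil C_0\,p\log(2p/\varepsilon)\rceil$ time steps. Read a translate of $T(p,m_i)$, where $m_i=\lceil s\ell(1-\nu)^{-2i}\rceil$, and compute (3) on it.
> 2. Put $y_j=\theta^{(i-1)}_j+\rho^{-1}\big(\widehat r_j-\sum_{l=1}^p\theta^{(i-1)}_l\widehat r_{j-l}\big)$ for $1\le j\le p$.
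> 3. Keep the $s'$ entries of $\mathbf y$ largest in modulus, and project onto the $\ell_2$ ball of radius $\sqrt\rho$. Call the result $\boldsymbol\theta^{(i)}$.
>
> Output $\boldsymbol\theta^{(I)}$.

### B. Estimation on an adaptive schedule

When $S$ has very high peaks, they dominate the errors in (3). Filtering can remove the peaks, but each filtered value costs one sample per tap, and the peak locations are unknown.

The procedure in Table II keeps a finite set $\mathcal H$ of candidate polynomials. It cancels the frequencies at which almost all candidates are small, which turns out to require few taps. If the filtered process still has large variance, a noticeable fraction of the candidates is refuted. Otherwise its covariances identify the model. The elimination principle is that of the halving algorithm [19]. The test is linear in the inverse spectrum, as in precision matrix estimation [20].

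**Table II. Adaptive peak cancellation** (the parameters are set in Appendix A-D)

> Start with a fine net $\mathcal H=\mathcal H_0\subset\Theta(p,s,\rho)$. Repeat $I$ times:
> 1. Let $Z$ be the set of $z$ on the circle at which $|b(z)|\le\delta$ for at least a fraction $1-\tau$ of the $b\in\mathcal H$.
> 2. Choose $b_1,\dots,b_k\in\mathcal H$ with $\min_i|b_i|\le3\delta$ on $Z$. Put $W=\prod_i\Phi(|b_i|^2)$, where $\Phi$ is a polynomial approximation of a step function.
> 3. Compute $y_t=\sum_lW_lx_{t-l}$ on $L$ widely spaced translates of $T(3p,1)$. Estimate its autocovariances by $\widehat R_d$, $|d|\le3p$.
> 4. Form the plug-in estimates $\widehat Q_j(b)$ of $Q_j(b)=\int|b|^2W^2Sz^j$. Discard $b$ if $\max_{|j|\le2p}\big|\widehat Q_j(b)-\int W^2z^j\big|>6M^2\kappa\widehat R_0$.
>
> Output any remaining candidate. If $\mathcal H$ becomes empty, stop and output $\widehat{\boldsymbol\theta}=0$.

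### C. Estimation performance guarantees

**Theorem 1.** *There are constants $c_0,C_0,C$, depending only on $\rho$ and the sub-Gaussian norm of the innovations, with the following property. The deterministic schedule of Table I reads at most*
$$
C\Big(\frac{\sqrt{ps\ell}}{\varepsilon}+\frac{s\ell}{\varepsilon^2}\Big) \tag{4}
$$
*samples. For every stable $\boldsymbol\theta\in\mathbb R^p$ of spread at most $\rho$, its output satisfies*
$$
\big(\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\big)^{1/2}\le\varepsilon+4\rho^2\varsigma_s(\boldsymbol\theta).
$$
*The number of arithmetic operations is polynomial in $p$ and $1/\varepsilon$.*

**Theorem 2.** *Let $0<\gamma\le1$. The adaptive schedule of Table II achieves (2) with at most*
$$
C\,p^{1/2+\gamma}\,(\log\rho)^{9s/\gamma}\,\varepsilon^{-33s}
$$
*samples. The constant $C$ depends only on $s$, $\gamma$ and the sub-Gaussian norm of the innovations.*

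***Remark 1.*** The condition $\|\boldsymbol\theta\|_1\le1-\eta$ of [1] implies a spread of at most $4/\eta^2$, so Theorem 1 covers that class. The bound (4) is $o(p)$ exactly when $s\ell/\varepsilon^2=o(p)$. Thus, whenever the usual theory asks for $o(p)$ regression equations, $o(p)$ samples suffice in total.

***Remark 2.*** In this regime the first term of (4) dominates, and the error decreases like $1/N$ instead of $1/\sqrt N$. The information lies in pairs of samples, and $N$ samples supply about $N^2/p$ pairs per lag.

***Remark 3.*** Both schedules run forward in time. Theorem 2 concerns only the number of samples, since its estimator searches a net of size $(p/\varepsilon^{s})^{O(s)}$. We have not optimized its dependence on $s$ and $\varepsilon$.

### D. Minimax optimality

**Theorem 3.** *There is an absolute constant $c>0$ such that, if $s\le p/100$ and $\varepsilon\le c/\sqrt{\min\{s,\log p\}}$, then*
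$$
N_{\sf fix}\ge c\Big(\frac{\sqrt{ps\ell}}{\varepsilon}+\frac{s\ell}{\varepsilon^2}\Big),
\qquad
N_{\sf ad}\ge c\Big(\frac{\sqrt{ps}}{\varepsilon}+\frac{s\ell}{\varepsilon^2}\Big).
$$

In this range, Theorem 1 is therefore order optimal for every fixed $\rho$. The condition on $\varepsilon$ keeps the least favorable parameters stable and well conditioned. If $\varepsilon\le c/\sqrt s$, they satisfy $\|\boldsymbol\theta\|_1\le1/4$, so the bounds also hold over the class of [1] with $\eta\le3/4$.

The next theorem shows that no fixed schedule can match Theorem 2.

**Theorem 4.** *For every integer $k\ge1$ there are $c_k,p_k>0$ such that, if $p\ge p_k$, $s\ge4^k+2^k-1$, $\rho\ge2\cdot4^k$ and $\varepsilon\le4^{-k}/100$, then*
$$
N_{\sf fix}\ge c_k\min\Big\{\rho^{\frac1{2k}}\sqrt p,\ \frac{p^{1-\frac1{2k+2}}}{\log p}\Big\}.
$$

Combining Theorems 2–4, with $\gamma$ arbitrarily small, gives the following separation.

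**Corollary 1.** *Fix $k\ge1$, $s\ge4^k+2^k-1$ and a sufficiently small $\varepsilon>0$. If $p\to\infty$ with $p^k\le\rho\le\exp(p^{o(1)})$, then*
$$
N_{\sf ad}=p^{1/2+o(1)},\qquad N_{\sf fix}\ge p^{1-\frac1{2k+2}-o(1)}.
$$

## IV. Conclusions

When every observation is counted, the cost of estimating a sparse AR model grows as the square root of its order. For bounded spectral spread, nested rulers attain the optimal order among fixed schedules, and adaptivity gains little. Near instability, fixed schedules can need almost $p$ samples, while adaptive schedules retain the exponent $1/2$.

Three questions remain open. The first is whether adaptivity can save the factor $\sqrt\ell$ left by Theorem 3. The second is whether the factors $p^\gamma$ and $(\log\rho)^{9s/\gamma}$ in Theorem 2 can be removed, ideally by an efficient estimator. The third is the exact exponent of $N_{\sf fix}$ for each $s$ when the spread is large.

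## Appendix A. Proofs of Theorems 1 and 2

### A. Decay and concentration

Write $1/a=\sum_{n\ge0}h_nz^n$, so that $x_t=\sum_{n\ge0}h_nw_{t-n}$.

**Lemma 1.** *If the spread is at most $\rho$, then $|h_n|\le2\sqrt\rho\,e^{-n/(12p\rho)}$.*

*Proof.* Let $R=1+1/(6p\rho)$. By (1), Bernstein's inequality and the maximum principle, $|a'(z)|\le p\sqrt\rho\,R^{p}\le3p\sqrt\rho$ for $|z|\le R$. Since $|a|\ge\rho^{-1/2}$ on the unit circle, $|a|\ge\rho^{-1/2}/2$ for $1\le|z|\le R$. Cauchy's estimate on $|z|=R$ gives the claim. ∎

We use the Hanson–Wright inequality [21] in its tail and moment forms. For $X=\mathbf w^TA\mathbf w-\mathbb E\,\mathbf w^TA\mathbf w$, $t>0$ and $q\ge2$,
$$
\mathbb P(|X|>t)\le2e^{-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}},\qquad
\|X\|_{L^q}\le C\big(\sqrt q\,\|A\|_F+q\|A\|\big). \tag{5}
$$
The constants depend on the sub-Gaussian norm. By truncation, (5) also holds for the infinite sequence $\mathbf w$ when $A$ is a bounded operator of finite rank.

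### B. Proof of Theorem 1

In this subsection, constants depend on $\rho$ and the sub-Gaussian norm.

**Lemma 2.** *Let $f=\sum_{l=0}^pf_lz^l$ be real and deterministic, with at most $s'+1$ terms and $\|f\|_2^2\le1+\rho$. Compute (3) on $T(p,m)$ with $m\ge s\ell$, and put*
$$
\xi_j=\sum_lf_l(\widehat r_{j-l}-\mathbb E\widehat r_{j-l}),\qquad 1\le j\le p .
$$
*Then*
$$
\Big\|\max_{|J|\le s+s'}\|\boldsymbol\xi_J\|_2\Big\|_{L^2}\le C\sqrt{s\ell/m}.
$$
*The same holds if any deterministic set of innovations is replaced by zeros.*

*Proof.* Let $E_d$ be the matrix with ones at the positions $(u,u+d)$, $u\in U_d$, and zeros elsewhere. These matrices have disjoint supports, $\|E_d\|=1$ and $\|E_d\|_F^2=m$. We have $\sum_lf_l\widehat r_{j-l}=\mathbf x_T^TA\mathbf x_T$ with $A=m^{-1}\sum_lf_lE_{|j-l|}$. Each $E_d$ occurs at most twice, so
$$
\|A\|_F^2\le2\|f\|_2^2/m\le C/m,\qquad \|A\|\le\|f\|_1/m\le C\sqrt s/m .
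$$
By (1), $\mathbf x_T=B\mathbf w$ with $\|B\|^2\le\rho$. Setting innovations to zero deletes columns of $B$ and preserves this bound.

Take $q=2\ell$. Since $m\ge s\ell$, (5) gives
$$
\|\xi_j\|_{L^q}\le C\big(\sqrt{\ell/m}+\ell\sqrt s/m\big)\le C\sqrt{\ell/m}.
$$
By Hölder's inequality, $\|\boldsymbol\xi_J\|_2\le Cs^{1/2-1/q}(\sum_j|\xi_j|^q)^{1/q}$ for all $|J|\le s+s'$. Take $L^q$ norms and use $(p/s)^{1/q}\le\sqrt e$. ∎

*Dependence between stages.* Fix a stage $i$. Define $\boldsymbol\xi$ as in Lemma 2, using the samples of this stage and the random polynomial $f=1-\sum_l\theta_l^{(i-1)}z^l$. Let $x'$ be the process obtained by setting to zero all innovations up to the end of stage $i-1$, with $x'=x$ if $i=1$. Define $\boldsymbol\xi'$ from $x'$ and the same $f$. Since $x'$ is independent of $f$, Lemma 2 applies to $\boldsymbol\xi'$ conditionally on $f$.

At the times of stage $i$, Lemma 1 gives $\|x_t-x'_t\|_{L^4}\le Cpe^{-G/(12p\rho)}$. Also $\|x_t\|_{L^4},\|x'_t\|_{L^4}\le C$. Each centered estimate $\widehat r_d-\mathbb E\widehat r_d$ therefore changes by at most $Cpe^{-G/(12p\rho)}$ in $L^2$ when $x$ is replaced by $x'$. Since $\|f\|_1\le C\sqrt p$ surely, Young's inequality yields
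$$
\big\|\,\|\boldsymbol\xi-\boldsymbol\xi'\|_2\big\|_{L^2}\le Cp^2e^{-G/(12p\rho)}.
$$
For any given $c_0$, this is at most $(1-\nu)^I$ once $C_0$ is large. Hence, with $C$ independent of $c_0$,
$$
\Big\|\max_{|J|\le s+s'}\|\boldsymbol\xi_J\|_2\Big\|_{L^2}\le C(1-\nu)^i. \tag{6}
$$

*Contraction.* Let $\mathbf R=(r_{j-l})_{j,l=1}^p$. The Yule–Walker equations give
$$
\mathbf y-\boldsymbol\theta=(\mathbf I-\mathbf R/\rho)(\boldsymbol\theta^{(i-1)}-\boldsymbol\theta)+\boldsymbol\xi/\rho .
$$
By (1), $\|\mathbf I-\mathbf R/\rho\|\le1-\rho^{-2}=1-4\nu$.

Let $J_1$ be the set of the $s'$ retained indices, let $J_0=\operatorname{supp}\boldsymbol\theta_s$, and put $J=J_0\cup J_1$. If $s'<p$, then $|J_1\setminus J_0|\ge s/\nu^2$. Every entry of $\mathbf y$ on $J_1\setminus J_0$ is at least as large in modulus as every entry on $J_0\setminus J_1$. Thus
$$
\|\mathbf y_{J_0\setminus J_1}\|_2\le\nu\|\mathbf y_{J_1\setminus J_0}\|_2\le\nu\|\mathbf y_J-\boldsymbol\theta_s\|_2 .
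$$
This is trivial if $s'=p$. It follows that
$$
\|\mathbf y_{J_1}-\boldsymbol\theta\|_2\le(1+\nu)\|\mathbf y_J-\boldsymbol\theta_s\|_2+\varsigma_s(\boldsymbol\theta)\le(1+\nu)\|(\mathbf y-\boldsymbol\theta)_J\|_2+3\varsigma_s(\boldsymbol\theta).
$$
The projection does not increase the distance to $\boldsymbol\theta$, which lies in the ball by (1). By (6), the errors $e_i=(\mathbb E\|\boldsymbol\theta^{(i)}-\boldsymbol\theta\|_2^2)^{1/2}$ satisfy
$$
e_i\le(1-3\nu)e_{i-1}+C(1-\nu)^i+3\varsigma_s(\boldsymbol\theta),\qquad e_0\le\sqrt\rho .
$$
Therefore $e_I\le C(1-\nu)^I+\varsigma_s(\boldsymbol\theta)/\nu$. For small $c_0$ this is the asserted error bound.

The number of samples is at most $\sum_{i\le I}(2\sqrt{pm_i}+2m_i+1)$. Summing the geometric series gives (4). Each of the $O(\log(2/\varepsilon))$ stages takes $O(pm_i+p^2)$ operations. ∎

### C. Sparse stable polynomials

We use Nazarov's form of Turán's lemma [22]. If a trigonometric polynomial $b$ has at most $s+1$ terms and $|E|>0$, then $\|b\|_1\le(14/|E|)^s\sup_E|b|$. For $b\ne0$, this gives
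$$
\big|\{|b|\le u\}\big|\le14\,(u/\|b\|_1)^{1/s},\qquad u>0. \tag{7}
$$
Put $M=40^s$. Part (ii) of the next lemma is a continuity estimate for spectral factorization. General estimates of this kind are given in [23].

**Lemma 3.** *Let $a,b\in\Theta(p,s,\rho)$.*

*(i) We have $1\le\|b\|_1\le M$.*

*(ii) If $\big\||b|^2-|a|^2\big\|_\infty\le\xi\le1$, then $\|b-a\|_2\le C_s\,\xi^{1/(16s)}$, where $C_s$ depends only on $s$.*

*Proof.* (i) The constant term of $b$ is one, which gives the lower bound. Since $\int\log|b|=0$, (7) gives
$$
\log\|b\|_1=\int\log\frac{\|b\|_1}{|b|}\le\int_0^\infty\min\{1,14e^{-u/s}\}\,du=s\log(14e)\le\log M.
$$

(ii) The function $\phi=\log(b/a)$ is analytic on the closed disc and vanishes at $0$. Hence $\|\phi\|_2^2=2\|\operatorname{Re}\phi\|_2^2$. Moreover, $b-a=\phi\int_0^1ae^{t\phi}\,dt$ and $|ae^{t\phi}|=|a|^{1-t}|b|^t\le M$. Thus $\|b-a\|_2\le\sqrt2M\|\operatorname{Re}\phi\|_2$.

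Let $F=\{\min(|a|,|b|)<\xi^{1/4}\}$. Off $F$ we have $|\operatorname{Re}\phi|\le\sqrt\xi/2$. By (7) and (i), $|F|\le28\,\xi^{1/(4s)}$ and $\int(\operatorname{Re}\phi)^4\le C_s$. The Cauchy–Schwarz inequality on $F$ now gives $\|\operatorname{Re}\phi\|_2^2\le\xi/4+C_s\xi^{1/(8s)}$. ∎

### D. Proof of Theorem 2

In this subsection, constants depend on $s$, $\gamma$ and the sub-Gaussian norm, but not on $\rho$. Set
$$
\tau=p^{-\gamma/4},\qquad k=\lfloor8/\gamma\rfloor+1\le9/\gamma,\qquad \sigma=2(s+1)^2.
$$
Choose a constant $\delta\in(0,1/4)$ with $14k(4\delta)^{1/s}\le1/(2\sigma)$. We may assume $p\ge\pi M/\delta$, since a smaller order can be replaced by this constant, rounded up.

Let $\kappa=c_1\tau\varepsilon^{16s}$, where $c_1$ is a small constant. In particular, we require $10M^2\kappa\le\tau\delta^2/8$. By Lemma 3(i), there is a set $\mathcal H_0\subset\Theta(p,s,\rho)$ of size at most $(Cp/\kappa)^s$ that is a $\kappa$-net of $\Theta(p,s,\rho)$ for $\|\cdot\|_1$. The number of rounds is
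$$
I=\big\lceil4M^2\delta^{-2}\tau^{-1}\log|\mathcal H_0|\big\rceil+1\le C\tau^{-1}\log(p/\varepsilon).
$$
Finally, put $n=\lceil(M/\delta)^4\log\rho\rceil$ and define
$$
\Phi(u)=\mathbb P\big(\mathrm{Bin}(n,u/M^2)\ge10n\delta^2/M^2\big),\qquad0\le u\le M^2 .
$$
This is a polynomial in $u$ of degree at most $n$.

**Lemma 4.** *Step 2 of Table II can be carried out for every nonempty $\mathcal H\subset\mathcal H_0$. The resulting $W$ is a real, even trigonometric polynomial with the following properties.*

*(i) It has degree at most $knp$ and at most $(2n+1)^{ks}$ terms.*

*(ii) We have $0\le W\le1$ everywhere, and $W^2S\le1$ on $Z$.*

*(iii) We have $W\ge2^{-k}$ outside a set $E$ with $|E|\le1/(2\sigma)$.*

*Proof.* We use the standard random hitting-set argument. Move each point of $Z$ to a nearest $p^2$-th root of unity. This changes the value of each $b\in\mathcal H$ by at most $pM\cdot\pi/p^2\le\delta$. At each resulting grid point, $|b|\le2\delta$ for at least a fraction $1-\tau$ of $\mathcal H$.

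Draw $b_1,\dots,b_k$ independently and uniformly from $\mathcal H$. The probability that $\min_i|b_i|>2\delta$ at one of these grid points is at most $p^2\tau^k<1$. Hence some choice has $\min_i|b_i|\le3\delta$ on $Z$.

Every frequency of $W$ is an integer combination, with coefficients in $[-n,n]$, of the at most $ks$ lags of $b_1,\dots,b_k$, listed with repetition. Each factor of $W$ has degree at most $np$. This proves (i).

By Hoeffding's inequality, $\Phi\le\rho^{-2}$ on $[0,9\delta^2]$ and $\Phi\ge1/2$ on $[16\delta^2,M^2]$. The first bound and (1) give (ii). The second gives (iii) with $E=\bigcup_i\{|b_i|<4\delta\}$, whose measure is bounded by (7). ∎

*Covariance estimates.* Fix a filter $W$ formed from a $k$-tuple in $\mathcal H_0$. Let $R_d=\int W^2Sz^d$ be the autocovariances of $y$, and put $v=R_0$. Lemmas 3(i) and 4(iii) give $v\ge v_0:=4^{-k}M^{-2}/2$.

By Lemma 1, there is a spacing $G$ such that $\sum_{i\ne0}|R_{iG}|\le v_0$ for all these finitely many filters and all $\boldsymbol\theta\in\Theta(p,s,\rho)$. Let $(u_d,u_d+d)$ be the pair designated for lag $d$ in $T(3p,1)$. Up to a time shift, Step 3 uses
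$$
\widehat R_d=\widehat R_{-d}=\frac1L\sum_{i=1}^Ly_{u_d+iG}\,y_{u_d+d+iG}.
$$
For each $u$, the covariance matrix of $(y_{u+iG})_{i\le L}$ has norm at most $v+v_0\le2v$. Therefore $\widehat R_d=\mathbf w^TA\mathbf w$, where $A$ has rank at most $L$ and $\|A\|\le2v/L$. By (5),
$$
\mathbb P\big(|\widehat R_d-R_d|>\kappa v\big)\le2e^{-cL\kappa^2}.
$$

Reserve in advance disjoint, increasing time windows for the $I$ rounds, each long enough for any of the filters. Take $L=\lceil C\kappa^{-2}\log(p/\varepsilon)\rceil$. We apply a union bound over all rounds, all lags and all $|\mathcal H_0|^k$ filters, whether or not they are used. With probability at least $1-\varepsilon^2/(8M^2)$,
$$
|\widehat R_d-R_d|\le\kappa v\qquad(|d|\le3p) \tag{8}
$$
holds for all of them. In particular, it holds for the adaptively chosen filters. We work on this event.

*The test.* For $|j|\le2p$, the quantity $Q_j(b)$ is a linear combination of the $R_d$, $|d|\le3p$, whose coefficients have absolute sum at most $M^2$. Thus $|\widehat Q_j(b)-Q_j(b)|\le M^2\kappa v$. For the true polynomial, $Q_j(a)=\int W^2z^j$.

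Let $a^\circ\in\mathcal H_0$ satisfy $\|a^\circ-a\|_1\le\kappa$. Then $|Q_j(a^\circ)-Q_j(a)|\le2M\kappa v$. Since $v/2\le\widehat R_0\le3v/2$, the candidate $a^\circ$ is never discarded. Moreover, every survivor $b$ of a round satisfies
$$
\Big|Q_j(b)-\int W^2z^j\Big|\le10M^2\kappa v\qquad(|j|\le2p). \tag{9}
$$

*Rounds with large variance.* Suppose that $v\ge8/(\tau\delta^2)$. Off $Z$, the average of $|b|^2$ over $\mathcal H$ is at least $\tau\delta^2$. By Lemma 4(ii),
$$
\frac1{|\mathcal H|}\sum_{b\in\mathcal H}Q_0(b)\ge\tau\delta^2\int_{Z^c}W^2S\ge\tau\delta^2(v-1)\ge\frac{\tau\delta^2v}2 .
$$
By (9), each survivor has $Q_0(b)\le1+10M^2\kappa v\le\tau\delta^2v/4$. Every candidate has $Q_0(b)\le M^2v$. The round therefore discards at least a fraction $\tau\delta^2/(4M^2)$ of $\mathcal H$.

If all $I$ rounds were of this kind, $\mathcal H$ would become empty. Since $a^\circ$ survives, some round has $v<8/(\tau\delta^2)$.

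*A round with small variance.* Consider such a round, and let $b$ be the final output, which survives it. Put $D=|b|^2-|a|^2$. By (9),
$$
\Big|\int W^2DS\,z^j\Big|\le C\kappa/\tau\qquad(|j|\le2p).
$$
The trigonometric polynomial $D|a|^2$ has degree at most $2p$, and $\|D|a|^2\|_1\le M^2\|D\|_1$. Summing against its coefficients and using $S|a|^2=1$ gives
$$
\int W^2D^2\le C(\kappa/\tau)\|D\|_1 .
$$
On the other hand, $D$ has at most $\sigma$ terms. Hence $\int D^2\ge\|D\|_1^2/\sigma$, while $\int_ED^2\le\|D\|_1^2/(2\sigma)$. By Lemma 4(iii),
$$
\int W^2D^2\ge4^{-k}\|D\|_1^2/(2\sigma).
$$
Together these bounds give $\|D\|_\infty\le\|D\|_1\le Cc_1\varepsilon^{16s}$. For small $c_1$, Lemma 3(ii) yields $\|b-a\|_2\le\varepsilon/2$.

If (8) fails, the error is at most $2M$. The mean squared error is thus at most $\varepsilon^2/4+\varepsilon^2/2$, which proves (2). Finally, the number of samples is at most
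$$
I\cdot L\cdot|T(3p,1)|\cdot(2n+1)^{ks}\le C\,p^{1/2+3\gamma/4}\,\varepsilon^{-32s}\log^2(p/\varepsilon)\,(\log\rho)^{9s/\gamma},
$$
and $\log^2(p/\varepsilon)\le Cp^{\gamma/4}/\varepsilon$. ∎

## Appendix B. Proofs of Theorems 3 and 4

### A. Information about one hidden lag

Both lower bounds reduce to locating a single lag against a known background. Let $S_0$ be a positive, continuous, even spectral density. Let $\psi$ be continuous on the circle, with $\psi(\bar z)=\overline{\psi(z)}$ and $\|\psi\|_\infty\le1/10$. For $j\ge1$, define
$$
S_j=\frac{S_0}{|1-\psi z^j|^2},\qquad S_*=\frac{S_0}{1-|\psi|^2},\qquad\Delta_j=S_j-S_*,\qquad\beta=\|S_*\psi\|_\infty .
$$
The expansion of the Poisson kernel gives $\Delta_j=2S_*\operatorname{Re}\sum_{n\ge1}\psi^nz^{nj}$. With $d:=\frac52\|\psi\|_\infty\le\frac14$, it follows that
$$
|\Delta_j|\le dS_*,\qquad\sum_{j\ge1}\Big|\int\Delta_j\varphi\Big|^2\le7\beta^2\|\varphi\|_2^2\quad\text{for all }\varphi\in L^2 . \tag{10}
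$$
For the second bound, apply Bessel's inequality separately for each $n$ and each sign of the exponent. The triangle inequality then bounds the square root of the sum by $2\sum_{n\ge1}\|S_*\psi^n\varphi\|_2\le\frac52\beta\|\varphi\|_2$.

For a list of times $T$, put $\mathbf e=(z^t)_{t\in T}$ and $F[T]=\int F\,\mathbf e\mathbf e^*$. This matrix is monotone in $F$, and it is the covariance of $\mathbf x_T$ under the spectral density $F$. Write
$$
\Sigma=S_*[T],\qquad K_T(z)=\mathbf e^*\Sigma^{-1}\mathbf e,\qquad D_j=\Sigma^{-1/2}\Delta_j[T]\Sigma^{-1/2}.
$$
By (10), $\|D_j\|\le d$. Let $P_j$ and $P_*$ be the laws of the seed and the observations when the process is Gaussian with spectral density $S_j$ and $S_*$, respectively.

**Lemma 5.** *(i) For a deterministic set $T$, we have $\sum_j\mathrm{KL}(P_j\|P_*)\le4\beta^2\|K_T\|_\infty^2$.*

*(ii) For every adaptive schedule of size $N$, we have $\mathrm{KL}(P_j\|P_*)\le4d^2N$.*

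*(iii) If $\frac12\le S_*\le2$, then every adaptive schedule of size $N$ satisfies*
$$
\frac1p\sum_{j=1}^p\mathrm{TV}(P_j,P_*)\le C\Big(\frac{\beta N}{\sqrt p}+\frac{\beta^2N^2}p\Big),
$$
*where $C$ is absolute.*

*Proof.* (i) We have
$$
\mathrm{KL}(P_j\|P_*)=\tfrac12\big(\operatorname{tr}D_j-\log\det(\mathbf I+D_j)\big)\le\tfrac12\|D_j\|_F^2 .
$$
With $\boldsymbol\varphi=\Sigma^{-1/2}\mathbf e$, the entries of $D_j$ are $\int\Delta_j\varphi_t\bar\varphi_u$, and $\sum_t|\varphi_t|^2=K_T$. Applying (10) to each entry gives $\sum_j\|D_j\|_F^2\le7\beta^2\int K_T^2$.

(ii) Condition on the seed. A vector of observed values $\mathbf x\in\mathbb R^N$ then determines the list of times $T(\mathbf x)$. Given the earlier observations, each new value has the ordinary Gaussian conditional law at the chosen time. By the chain rule, under any positive spectral density $F$, the density $p_F(\mathbf x)$ of the observations is the $\mathcal N(0,F[T(\mathbf x)])$ density evaluated at $\mathbf x$. In particular, this function integrates to one.

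Take $F=(1+4d^2)S_*+2\Delta_j$, which is positive. Fix $\mathbf x$, whiten by $\Sigma^{-1/2}$, and diagonalize $D_j$. Let $g_u$ denote the $\mathcal N(0,u)$ density. For an eigenvalue $\lambda\in[-d,d]$, put $u=1+2\lambda+4d^2$. Then $u\ge(1+\lambda)/(1-\lambda)$, and so
$$
\frac{g_{1+\lambda}^2}{g_1}\le\frac{\sqrt u}{1+\lambda}\,g_u\le e^{4d^2}g_u .
$$
Multiplying over the eigenvalues gives $p_{S_j}^2/p_{S_*}\le e^{4d^2N}p_F$ at every $\mathbf x$. By Jensen's inequality, $\mathrm{KL}(P_j\|P_*)\le\log\int_{\mathbb R^N}p_{S_j}^2/p_{S_*}\le4d^2N$.

(iii) Work under $P_*$, and let $T$ be the random list of times. Put $\mathbf y=\Sigma^{-1}\mathbf x_T$ and $Y(z)=\sum_{t\in T}y_tz^t$. Note that $K_T\le2N$.

Let $\Sigma=\Lambda\Lambda^T$ be the Cholesky factorization in the order of sampling. The entries $\zeta_i$ of $\Lambda^{-1}\mathbf x_T$ are the standardized prediction errors. Each is standard Gaussian given the seed and the earlier observations. Moreover,
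$$
Y(z)=\sum_{i=1}^N(\Lambda^{-1}\mathbf e)_i\,\zeta_i,\qquad\sum_{i=1}^N|(\Lambda^{-1}\mathbf e)_i|^2=K_T(z)\le2N .
$$
The $i$th coefficient depends only on $t_1,\dots,t_i$, so it is predictable. The exponential martingale gives $\mathbb E_*e^{u\operatorname{Re}Y(z)}\le e^{u^2N}$ for real $u$, and the same holds for $\operatorname{Im}Y(z)$. Hence
$$
\mathbb E_*\int|Y|^4\le CN^2. \tag{11}
$$

Write $\Delta=\Delta_j[T]$ and $\Sigma_j=\Sigma+\Delta$. Then $\Sigma_j\succeq\frac38\mathbf I$, and
$$
\Sigma_j^{-1}-\Sigma^{-1}=-\Sigma^{-1}\Delta\Sigma^{-1}+\Sigma^{-1}\Delta\Sigma_j^{-1}\Delta\Sigma^{-1}.
$$
Also $\log\det(\mathbf I+D_j)\le\operatorname{tr}D_j=\int\Delta_jK_T$. The form of the densities in (ii) therefore gives, on every sample path,
$$
2\log\frac{dP_*}{dP_j}\le\int\Delta_j\big(K_T-|Y|^2\big)+3\sum_{t\in T}\Big|\int\Delta_jz^t\bar Y\Big|^2 .
$$
By (10) and the Cauchy–Schwarz inequality,
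$$
\frac1p\sum_{j=1}^p\Big(\log\frac{dP_*}{dP_j}\Big)_+\le\frac{C\beta}{\sqrt p}\big\|K_T-|Y|^2\big\|_2+\frac{C\beta^2N}p\|Y\|_2^2 .
$$
Take expectations and use (11). The claim follows because
$$
\mathrm{TV}(P_j,P_*)=\mathbb E_*\Big(1-\frac{dP_j}{dP_*}\Big)_+\le\mathbb E_*\Big(\log\frac{dP_*}{dP_j}\Big)_+ . \qquad∎
$$

### B. Proof of Theorem 3

Suppose that a schedule of size $N$ and an estimator satisfy (2). Put $\mu=10\varepsilon/\sqrt s$. For small $c$ we have $\mu\le1/20$. Draw independent uniform lags $J_1,\dots,J_s\in\{1,\dots,p\}$ and independent uniform signs $\chi_1,\dots,\chi_s$. Set
$$
a=1-\mu\sum_{i=1}^s\chi_iz^{J_i},\qquad b=1-\mu\sum_{i=2}^s\chi_iz^{J_i}.
$$

We always have $\|1-b\|_\infty\le10\varepsilon\sqrt s$. The Salem–Zygmund inequality [24] also gives
$$
\mathbb E\|1-b\|_\infty\le C\mu\sqrt{s\log p}=10C\varepsilon\sqrt{\log p}.
$$
By the hypothesis on $\varepsilon$, the event $\mathcal G=\{\|1-b\|_\infty\le1/5\}$ has probability at least $0.99$. On $\mathcal G$ we have $\|1-a\|_\infty\le1/4$, so $a$ is stable with spread at most $25/9<3$. Thus $\mathcal G$ is contained in the event $\mathcal G'=\{\boldsymbol\theta\in\Theta(p,s,\rho)\}$.

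*From estimation to a short list.* Let $B$ count the indices $j$ with $|\widehat\theta_j-\theta_j|\ge\mu/2$. Then
$$
\mathbb E[B\mathbf 1_{\mathcal G'}]\le4\varepsilon^2/\mu^2=0.04s .
$$
The set $\mathcal L_0=\{j:|\widehat\theta_j|\ge\mu/2\}$ has at most $s+B$ elements. We have three probability bounds.

- By Markov's inequality, $\mathbb P(\mathcal G',\ |\mathcal L_0|>2s)\le0.04$.
- The lag $J_1$ coincides with another $J_i$ with probability at most $s/p\le0.01$.
- Each lag that occurs exactly once and lies outside $\mathcal L_0$ is counted by $B$. By exchangeability, the probability that $\mathcal G'$ holds and $J_1$ is such a lag is at most $0.04$.

Let $\mathcal L=\mathcal L_0$ if $|\mathcal L_0|\le2s$, and let $\mathcal L=\emptyset$ otherwise. Then $\mathbb P(\mathcal G,\ J_1\in\mathcal L)\ge0.9$. We may therefore fix $\chi_1$, and a polynomial $b$ satisfying $\mathcal G$, so that $J_1\in\mathcal L$ with conditional probability at least $0.9$. The lag $J_1$ remains uniform.

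*Information bounds.* Apply Lemma 5 with $S_0=|b|^{-2}$ and $\psi=\chi_1\mu/b$. Then $S_j$ is the true spectral density when $J_1=j$. Furthermore, $\|\psi\|_\infty\le5\mu/4\le1/16$, $\frac12\le S_*\le2$ and $\beta\le3\mu$. We have
$$
\frac1p\sum_{j=1}^pP_j(j\in\mathcal L)\ge0.9,\qquad\frac1p\sum_{j=1}^pP_*(j\in\mathcal L)\le\frac{2s}p\le0.02. \tag{12}
$$
The data processing inequality, applied to the event $\{J_1\in\mathcal L\}$, gives
$$
\frac1p\sum_{j=1}^p\mathrm{KL}(P_j\|P_*)\ge0.9\log\frac p{2s}-\log2\ge c\ell. \tag{13}
$$

For every schedule, (13) and Lemma 5(ii) give $N\ge c\ell/\mu^2$. Also, (12) shows that the average total variation is at least $0.88$, so Lemma 5(iii) gives $N\ge c\sqrt p/\mu$.

For a fixed schedule, apply Lemma 5(i) conditionally on the seed, using $K_T\le2N$. With (13), this gives $N\ge c\sqrt{p\ell}/\mu$. Substituting $\mu=10\varepsilon/\sqrt s$ proves both assertions. ∎

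### C. Proof of Theorem 4

We hide a lag beneath $k$ strong, nearly periodic components. A sample carries little information about this lag unless the schedule contains, for every one of the $k$ periods, another sample a small multiple of that period away. A schedule chosen without knowing the periods contains few such samples.

In this subsection, constants depend on $k$, and $p$ is large. Put
$$
q=\lfloor p/(4k)\rfloor,\qquad\mu=4^{-k}/10,\qquad V=\min\big\{\lfloor\tfrac12(\rho/2)^{1/(2k)}\rfloor,\ \lfloor\sqrt p\rfloor\big\}.
$$
Then $1\le V\le q/2$. Draw $A_1,\dots,A_k$ independently and uniformly from the primes in $(q/2,q]$. There are at least $cp/\log p$ such primes. For $1\le j\le q$, define
$$
g(z)=\prod_{i=1}^k\big(1-(1-V^{-1})z^{A_i}\big),\qquad a_j=g\,(1-\mu z^jg^2).
$$

On the closed disc, $V^{-k}\le|g|\le2^k$ and $|\mu g^2|\le1/10$. Hence $a_j$ is stable, with spread at most $2(2V)^{2k}\le\rho$. Its degree is at most $(3k+1)q\le p$. It has at most $2^k+4^k$ terms, including the constant term $1$. Therefore $a_j\in\Theta(p,s,\rho)$.

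For $j\ne j'$, the lowest nonzero coefficient of $a_j-a_{j'}$ has modulus $\mu$, so $\|a_j-a_{j'}\|_2\ge\mu$. Suppose that (2) holds with $\varepsilon\le\mu/10$. Given the $A_i$, choosing the $a_j$ nearest to the estimate then recovers $j$ with probability at least $0.96$.

Apply Lemma 5(i) with $S_0=|g|^{-2}$ and $\psi=\mu g^2$. Here $\beta\le\mu/0.99\le1$, whatever the value of $V$. Condition on the $A_i$ and on the seed, so that $T$ is deterministic. By Pinsker's inequality and Lemma 5(i), a uniform $j$ is recovered with probability at most
$$
\frac1q+\frac1q\sum_{j=1}^q\mathrm{TV}(P_j,P_*)\le\frac1q+\frac{C\|K_T\|_\infty}{\sqrt q}.
$$
Averaging over the $A_i$ and the seed yields
$$
\mathbb E\|K_T\|_\infty\ge c\sqrt p. \tag{14}
$$

It remains to bound $K_T$ from above. Call $t\in T$ *$i$-paired* if $t+nA_i\in T$ for some integer $n$ with $0<|n|<V$. Let $U$ be the set of times that are $i$-paired for every $i$.

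On the circle,
$$
\Big|\sum_{n=0}^{V-1}z^n\Big|\cdot\big|1-(1-V^{-1})z\big|\le|1-z^V|+1\le3 .
$$
Consequently $S_*\ge4^{-k}$, and for each $i$ we have $S_*\ge4^{-k}F_i/9$, where
$$
F_i=\Big|\sum_{n=0}^{V-1}z^{nA_i}\Big|^2=\sum_{|n|<V}(V-|n|)z^{nA_i}.
$$
The matrix $F_i[T]$ is positive semidefinite. If $t$ is not $i$-paired, its row and column vanish except for the diagonal entry $V$. Thus
$$
F_i[T]\succeq V\operatorname{diag}\big(\mathbf 1\{t\text{ is not }i\text{-paired}\}\big).
$$
Averaging the $k+1$ lower bounds on $S_*$ gives $\Sigma\succeq c\operatorname{diag}(1+V\mathbf 1\{t\notin U\})$. Hence
$$
\|K_T\|_\infty\le C\big(|U|+N/V\big). \tag{15}
$$

Fix distinct $t,u\in T$. Suppose that $|t-u|=nA$ with $n<V\le q/2$ and $A>q/2$ prime. Then $A$ is the largest prime factor of $|t-u|$, so it is determined by $t$ and $u$. Therefore at most $N$ values of $A_i$ make $t$ $i$-paired. Since the schedule is fixed, the $A_i$ are independent of $T$, and
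$$
\mathbb E|U|\le N\Big(\frac{CN\log p}p\Big)^k .
$$
By (14) and (15), either $N\ge cV\sqrt p$ or $N^{k+1}\ge cp^{k+1/2}/(\log p)^k$. Since $V\ge c\min\{\rho^{1/(2k)},\sqrt p\}$, each alternative implies the theorem. ∎
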